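# FAIR FLOWS IN PARAMETRIC NETWORKS AND THE NUMBER OF THEIR BREAKPOINTS

Claude

*Autonomous unpublished manuscript*

Balancing the nozzles of an SMD placement machine leads to networks with $k$ parametrized arcs whose largest load is to be minimized. For real-valued flows the optimum, as a function of the flow size, has at most $k+1$ linear pieces. We ask what happens to the next largest loads when they are minimized in turn. We show that, for real-valued flows and any set of parametrized arcs, the $j$ largest loads together have $O(2.89^j(k-j+1))$ linear pieces, regardless of the size and capacities of the network. In some networks they have at least $2^{j-3}(k-j+1)$. All the pieces can be found by $2^{O(j)}k^2$ maximum flow computations. If $j$ is part of the input, it is NP-hard to decide whether the $j$th load vanishes somewhere in a given range of sizes.

*Keywords:* parametric network flow, lexicographic minimization, breakpoints

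*Classification:* 90C27, 90C31, 05C21

## 1. INTRODUCTION

The head of an SMD placement machine carries several nozzles that work simultaneously, so the busiest nozzle determines the number of subtours. Cechlárová and Fleiner [2] derived from this the Parametrized Maximum Flow Problem (PMF). Given a network and an arbitrary set $F$ of $k$ parametrized arcs, one seeks an integer flow of size $v$ whose largest value on $F$ is minimum. They solved it by $O(k)$ maximum flow computations, using the fact that a cut can contain only $0,1,\dots,k$ parametrized arcs. For the same reason the optimum, before it is rounded up, is a convex function of $v$ with at most $k+1$ linear pieces. A short table thus gives the answer for all flow sizes.

This table describes only the busiest arc. To distribute the remaining work evenly, one minimizes the second largest load among the optimal flows, then the third largest, and so on. We call the resulting flow *fair* and ask: *how long is the table for the $j$ busiest arcs of a fair flow?* Since rounding hides the linear pieces, we allow real flow values.

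In the SMD network, $F$ is the set of arcs entering the sink. There the answer follows from the theory of lexicographically optimal flows and bases [6, 7, 11]. The fair loads arise by truncating one fixed vector at a common level, so there are at most $k$ pieces for every $j$. For arbitrary $F$ and one fixed size, a fair flow can be computed in polynomial time. See Nace and Orlin [12] for real flows, and Frank and Murota [5] for the more difficult integer case. When the size varies, however, the later loads need be neither convex nor monotone, and the order of the arcs may change. We know of no earlier bound on the number of pieces for arbitrary $F$ and $j\ge2$.

Exponentially many breakpoints are known in other parametric problems. Carstensen [1] found them for minimum cuts with unequal slopes, and Zadeh [16] for minimum cost flows. Disser and Skutella [3] simplified Zadeh's networks and used two perturbed copies of their gadget to encode the Partition problem. Our lower bound and hardness proof adapt these two ideas to a setting without costs, in which all parametrized arcs are treated alike.

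Our upper bound replaces the lexicographic objective by a weighted sum of the sorted loads. This device goes back to Kohlberg [9] (see also Yager [15]), where the weights must decrease sufficiently fast for the problem at hand. Kozen [10] studied weights for flows with a prescribed priority order of the arcs. We determine exactly which weights work for fair flows in all networks. In particular, the ratio 2 is enough.

Our main result is that the largest possible number $\beta(k,j)$ of pieces satisfies
$$2^{j-3}(k-j+1)\ \le\ \beta(k,j)\ =\ O\big(2.89^{\,j}(k-j+1)\big),\qquad 1\le j\le k. \tag{1}$$
So the linear bound for the busiest arc persists for any fixed number of busiest arcs, and the dependence on that number is singly exponential. We do not determine the exact base.

Section 2 fixes the notation. Section 3 proves the upper bound and derives an algorithm. Section 4 contains the lower bound, the hardness result and an example. Open problems are listed in Section 5.

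## 2. DEFINITIONS AND NOTATION

Let $N=(V,E,s,t,c)$ be a directed network and $F\subseteq E$ a set of $k\ge1$ *parametrized* arcs. The other arcs have finite capacities. Parametrized arcs have no capacity of their own; one can be imposed by subdividing the arc. Flows are real-valued, and the *size* $v(x)$ of a flow $x$ is its net outflow from $s$. We assume that the maximum size $v(N)$ of a feasible flow is positive and finite. Any bounded range of sizes can be treated in this way by adding an arc from a new source.

For $e\in F$ we call $x(e)$ the *load* of $e$, and we write $x(S)=\sum_{e\in S}x(e)$. The *profile* $p(x)$ is the vector of the $k$ loads in nonincreasing order. A feasible flow of size $v$ is *fair* if its profile is lexicographically minimum among the feasible flows of that size. (In [5] such flows are called decreasingly minimal on $F$.) We denote this profile by
$$z(v)=(z_1(v),\dots,z_k(v)),\qquad 0\le v\le v(N).$$
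For integer data, the optimum of PMF is $\lceil z_1(v)\rceil$.

A *$j$-piece* is a maximal interval of positive length on which $z_1,\dots,z_j$ are all affine. The number of $j$-pieces is $\beta_j(N,F)$, and $\beta(k,j)$ is its maximum over all instances with $|F|=k$.

The lexicographic comparison of two profiles is decided by the largest number that occurs in them with different multiplicities. Hence, for $A\subsetneq F$,
$$p(x')\le_{\rm lex}p(x)\ \text{ and }\ x'=x\text{ on }A\quad\Longrightarrow\quad\max_{e\in F\setminus A}x'(e)\le\max_{e\in F\setminus A}x(e). \tag{2}$$

If an $s$–$t$ cut has the set $S$ of parametrized arcs, and its other arcs have total capacity $\kappa$, then every feasible flow satisfies $x(S)\ge v(x)-\kappa$. It also satisfies $x(S)\ge0$ for every $S\subseteq F$. We call these finitely many inequalities *basic*. A *scheme* is a sequence of basic inequalities
$$x(S_g)\ge\sigma_g v(x)-\kappa_g,\qquad \sigma_g\in\{0,1\},\quad g=1,\dots,q, \tag{3}$$
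whose *blocks* $A_g=S_g\setminus(S_1\cup\dots\cup S_{g-1})$ are nonempty and cover $F$. We assign the first $|A_1|$ of the *positions* $1,\dots,k$ to $A_1$, the next $|A_2|$ to $A_2$, and so on.

A scheme *fits* $v$ if some feasible flow of size $v$ satisfies all of (3) with equality and has a constant load $\lambda_g$ on each block $A_g$, where $\lambda_1\ge\dots\ge\lambda_q$. Such a flow is a *witness*.

## 3. THE NUMBER OF PIECES IN PARAMETRIZED NETWORKS

We first express the usual level-by-level computation of a lexicographic minimum (cf. [12]) in terms of schemes.

**Lemma 3.1.**

(i) Every $v\in[0,v(N)]$ is fitted by some scheme.

(ii) A witness is fair, and all fair flows of its size agree with it on $F$.

(iii) The sizes fitted by one scheme form a closed, possibly empty, interval on which $z$ is affine.

*Proof.* (i) Suppose that the first $g-1$ inequalities and levels $\lambda_1,\dots,\lambda_{g-1}$ have been chosen, and that the set $R$ of uncovered parametrized arcs is nonempty. Let $N_g(\lambda)$ be the network with capacity $\lambda_f$ on the arcs of $A_f$ for $f<g$, and capacity $\lambda$ on the arcs of $R$. Let $\lambda_g$ be the least $\lambda\ge0$ for which it admits a feasible flow of size $v$. This value exists: an acyclic flow shows that $\lambda_1\le v$, and for $g>1$ the identity $N_g(\lambda_{g-1})=N_{g-1}(\lambda_{g-1})$ gives $\lambda_g\le\lambda_{g-1}$.

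If $\lambda_g=0$, choose the inequality $x(R)\ge0$. Otherwise, by the max-flow min-cut theorem, some cut meeting $R$ has capacity exactly $v$ in $N_g(\lambda_g)$, and we choose its inequality. In both cases every feasible flow of size $v$ in $N_g(\lambda_g)$ makes the chosen inequality tight and has load $\lambda_g$ on $A_g$. Capacities never increase during the process, so a feasible flow of size $v$ in the last network is a witness.

(ii) Let $x$ be a witness and $x'$ a feasible flow of the same size with $p(x')\le_{\rm lex}p(x)$. Suppose that they agree on $A_1\cup\dots\cup A_{g-1}$. Then (2) gives $x'\le\lambda_g$ on $A_g$, while (3) gives $x'(A_g)\ge x(A_g)=\lambda_g|A_g|$. So they agree on $A_g$, and by induction on $F$.

(iii) The witnesses of a scheme form a polyhedron, so their sizes form a closed interval. The equalities in (3) are a triangular system that determines $\lambda_1,\dots,\lambda_q$ as affine functions of $v$. □

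There are finitely many schemes, so $z$ is continuous and piecewise affine. To count its pieces we use the following classical result.

**Theorem 3.2** (Rado [13]). Let $a,b\in\mathbb R^r$ have equal sums. If for each $l$ the sum of the $l$ largest entries of $a$ is at most that of $b$, then $a$ is a convex combination of permutations of $b$.

Let $i\ge0$, $r\ge1$ and $i+r\le k$. We call a vector $w$ with $w_1\ge\dots\ge w_k\ge0$ *$(i,r)$-admissible* if $w_l=0$ for $l>i+r$ and
$$w_l\ \ge\ \omega+\sum_{l<l'\le i}w_{l'}\quad\text{for all } l\le i,\qquad\text{where }\ \omega=\frac{w_{i+1}+\dots+w_{i+r}}{r}. \tag{4}$$

**Lemma 3.3.** Let $A_h$ be a block of a scheme, occupying the positions $i+1,\dots,i+r$, and let $w$ be $(i,r)$-admissible. Let $W_g$ be the sum of $w$ over the positions of $A_g$. Define $\mu_h,\dots,\mu_1$ successively by
$$|A_g|\,\mu_g+\sum_{f=g+1}^{h}|S_f\cap A_g|\,\mu_f=W_g, \tag{5}$$
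and put $L(v)=\sum_{g\le h}\mu_g(\sigma_gv-\kappa_g)$. Then

(i) $0\le\mu_g\le W_g/|A_g|$ for all $g\le h$;

(ii) $w\cdot p(x)\ge L(v(x))$ for every feasible flow $x$;

(iii) $w\cdot z(v)=L(v)$ whenever the scheme fits $v$.

*Proof.* For $e\in F$ let $\rho(e)$ be the sum of $\mu_f$ over all $f\le h$ with $e\in S_f$. Equation (5) says that $\rho(A_g)=W_g$.

(i) We have $\mu_h=\omega$. Let $g<h$, assume the claim for larger indices, and put $T=\mu_{g+1}+\dots+\mu_h$. Then
$$0\le T\le\omega+W_{g+1}+\dots+W_{h-1}.$$
By (4), every weight in a position of $A_g$ is at least $T$, and consecutive weights in these positions differ by at least $T$. The values of $\rho$ on $A_g$ lie in $[\mu_g,\mu_g+T]$, and their mean is $W_g/|A_g|\ge T$. Both bounds on $\mu_g$ follow.

(ii) For $g<h$, sort the values of $\rho$ on $A_g$ in nonincreasing order and subtract them from the weights in the positions of $A_g$. From one position to the next, the weight drops by at least $T$ and $\rho$ drops by at most $T$. So the differences are nonincreasing. Their sum is zero, hence all their partial sums are nonnegative. By Theorem 3.2, the restriction of $\rho$ to $A_g$ is a convex combination of permutations of the weights of that block.

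The same holds on $A_h$, where $\rho$ equals the mean $\omega$, and on later blocks, where $\rho$ and $w$ vanish. Thus $\rho$ is a convex combination of permutations of $w$. The rearrangement inequality, together with (3) and (i), gives
$$w\cdot p(x)\ \ge\ \sum_{e\in F}\rho(e)x(e)\ =\ \sum_{g\le h}\mu_g\,x(S_g)\ \ge\ L(v(x)).$$

(iii) For a witness, the first two expressions both equal $\sum_{g\le h}\lambda_gW_g$, and the last inequality is tight. □

**Theorem 3.4.** Let $w_1\ge\dots\ge w_k\ge0$. Fair flows minimize $w\cdot p(x)$ among the feasible flows of the same size, in all instances with $k$ parametrized arcs, if and only if
$$w_l\ge w_{l+1}+\dots+w_k\quad\text{for all } l. \tag{6}$$
In that case $w\cdot z(v)$ is a convex function of $v$.

*Proof.* Under (6), Lemma 3.3 applies to the last block of every scheme. Together with Lemma 3.1 this proves minimality. It also shows that $w\cdot z$ is the maximum of the affine functions $L$, hence convex.

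Suppose that (6) fails for $l$. Connect in series an arc of capacity 1, then $l-1$ parametrized arcs, and then two parallel paths consisting of one and of $k-l$ parametrized arcs. The fair flow of size 1 splits evenly and has weighted sum $w_1+\dots+w_{l-1}+\frac12(w_l+\dots+w_k)$. Using only the first path gives the smaller value $w_1+\dots+w_l$. □

**Corollary 3.5.** The function $\varphi_j=\sum_{l\le j}2^{j-l}z_l$ is convex, and it is affine on an interval if and only if $z_1,\dots,z_j$ are.

*Proof.* The vector $(2^{j-1},\dots,2,1,0,\dots,0)$ satisfies (6), and still does when one of its first $j$ entries is changed by $\pm1$. So $\varphi_j$ and $\varphi_j\pm z_l$ are convex for $l\le j$. Where $\varphi_j$ is affine, both $z_l$ and $-z_l$ are therefore convex. The converse is clear. □

The slopes of $\varphi_j$ have denominators that grow with $k$, so counting them directly does not give a bound linear in $k$. We avoid this by adapting the weights to each piece. Let $\pi_i$ be the sum, over all partitions of the integer $i$, of the product of the parts, with $\pi_0=1$.

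**Theorem 3.6.** For $1\le j\le k$,
$$\beta(k,j)\ \le\ (k-j+1)\sum_{i=0}^{j-1}2^{i+1}\pi_i\ =\ O\big(2.89^{\,j}(k-j+1)\big).$$

*Proof.* By Lemma 3.1, every $j$-piece contains an interval $J$ of positive length that is fitted by a single scheme. Fix such an interval and scheme. Let $A_h$ be the block containing position $j$, and let its positions be $i+1,\dots,i+r$. Put
$$w=(2^i,2^{i-1},\dots,2,\underbrace{1,\dots,1}_{r},0,\dots,0).$$
This vector satisfies each inequality (4) with slack 1. So it is $(i,r)$-admissible, and remains so when one of its first $i$ entries is changed by $\pm1$. Give the piece the *label* $(i,r,\gamma)$, where $\gamma$ is the slope of $w\cdot z$ on $J$.

We claim that different pieces have different labels. Suppose that two pieces have the same label, and that their chosen intervals are $J$ and $J'$, with $J$ on the left. Let $d$ and $d'$ be the derivatives of $z$ on these intervals. For any $(i,r)$-admissible $\tilde w$, Lemma 3.3 gives affine minorants $L$ and $L'$ of $\tilde w\cdot z$ that are tight on $J$ and $J'$, respectively. The function $L'-L$ is nonpositive on $J$ and nonnegative on $J'$, so $\tilde w\cdot(d'-d)\ge0$. Applying this to the modifications of $w$ by $\pm1$, we get
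$$0=w\cdot(d'-d)\ \ge\ |d'_l-d_l|\qquad\text{for } l\le i.$$
So $d$ and $d'$ agree in the first $i$ positions. Since $w\cdot d=w\cdot d'$, they have equal sums over the next $r$ positions. Each is constant on those positions, so they agree there too. As $j\le i+r$, the convex function $\varphi_j$ has the same slope on $J$ and $J'$, and is therefore affine on their convex hull. By Corollary 3.5 the two pieces coincide.

It remains to count the labels. We have $0\le i<j$, and for each $i$ the condition $j\le i+r\le k$ leaves $k-j+1$ values of $r$. By Lemma 3.3, $\gamma=\sum_{g\le h}\sigma_g\mu_g$ with $\mu_h=1$, and
$$0\le\gamma\le1+w_1+\dots+w_i<2^{i+1}.$$
Downward induction in (5) shows that $|A_g|\cdots|A_{h-1}|\,\mu_g$ is an integer. Hence $\gamma$ is an integer multiple of $1/D$, where $D=|A_1|\cdots|A_{h-1}|$ is the product of the parts of a partition of $i$. Each partition allows at most $2^{i+1}D$ values of $\gamma$. This proves the first bound.

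Finally, $a\le3^{a/3}$ for every positive integer $a$, and $3^{1/3}<1.445$. So
$$\sum_{i\ge0}\pi_i\tau^i=\prod_{a\ge1}(1-a\tau^a)^{-1}$$
converges at $\tau=1/1.445$. Thus $\pi_i=O(1.445^i)$, which gives the second bound. □

For $j=1$ and $z_1>0$, the label just records the number $r$ of parametrized arcs in a minimum cut. This is the quantity counted in [2].

**Corollary 3.7.** The functions $z_1,\dots,z_j$ can be determined on all of $[0,v(N)]$ by $O(jk\,\beta_j(N,F))$, and hence by $2^{O(j)}k^2$, maximum flow computations.

*Proof.* For a given $v$, run the process of Lemma 3.1(i) until position $j$ is covered. This takes at most $j$ steps. In each step Newton's method finds $\lambda_g$ and a suitable cut with $O(k)$ maximum flow computations, because the number of arcs of $R$ in the current cut strictly decreases (see [14], or [2, Theorem 3.3] without the rounding). We obtain $z_1(v),\dots,z_j(v)$. Lemma 3.3, applied to the last block found and the weights of $\varphi_j$, also gives a line supporting $\varphi_j$ at $v$.

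The method of Eisner and Severance [4] reconstructs a convex function with $\beta$ affine pieces from $O(\beta)$ such queries. It queries the two endpoints and then the intersections of neighbouring supporting lines. Each query either finishes a subinterval, hits a new breakpoint, or returns the line of a new piece. By Corollary 3.5, the functions $z_1,\dots,z_j$ are then obtained by interpolation between the breakpoints of $\varphi_j$. □

## 4. NETWORKS WITH MANY PIECES

Let $H$ be a network with entry $a'$ and exit $b'$, and let $M\ge C>0$. The *fold* around $H$ with *centre* $C$ and *offset* $M$ has a new entry $a$, a new exit $b$, one further vertex $y$, and the following new arcs:

- $(a,y)$, $(a,a')$, $(y,b)$ and $(a',b)$, each of capacity $C$;
- the parametrized arc $(y,b')$;
- the *auxiliary* arcs $(s,y)$ and $(b',t)$, each of capacity $M$.

Here $s$ and $t$ are the source and sink of the whole network. Suppose that all auxiliary arcs, including any inside $H$, are saturated, so that they bring in as much as they take away. Let $u\in[0,2C]$ units pass through the fold and $u'$ units through $H$. Conservation at $b'$ and $y$ gives
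$$x(y,b')=M-u',\qquad u'=x(y,b)-x(a,y)\le\min\{u,C\}-\max\{u-C,0\}=C-|u-C|. \tag{7}$$
If $H$ can carry this amount, equality is attained by putting $\min\{u,C\}$ on $(a,a')$ and $(y,b)$, and $\max\{u-C,0\}$ on $(a,y)$ and $(a',b)$.

A *cascade* consists of $n\ge1$ nested folds, numbered from the outside, with centres satisfying $C_i\le2C_{i+1}$. The innermost fold surrounds a *core*, an acyclic two-terminal network that can carry $C_n$ units. We use two kinds of networks. In both, $K$ is the largest centre and $M_i=(n+2-i)K$ for $0\le i\le n$.

- The first kind has one cascade, with offsets $M_1,\dots,M_n$.
- The second kind has two cascades in series, with the same $n$ and $C_1$ and with no parametrized arcs in their cores. The offsets are as before, except that in each cascade $M_n$ is lowered to its centre $C_n$.

In either case, let $a$ be the overall entry and $b$ the overall exit. Add the two *outer* parametrized arcs $(s,a)$ and $(b,t)$, and auxiliary arcs $(a,t)$ and $(s,b)$ of capacity $M_0$. The resulting network is acyclic. Let $v_0$ be $2M_0$ plus the sum of the offsets of all folds.

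**Lemma 4.1.** Let $0\le u\le2C_1$. In each cascade put $u_0=u$ and $u_i=C_i-|u_{i-1}-C_i|$. A fair flow of size $v_0+u$ has load $M_0+u$ on both outer arcs and load $M_i-u_i$ on the parametrized arc of fold $i$. It sends a fair flow of size $u_n$ through the core.

*Proof.* The conditions on the centres give $0\le u_i\le C_i$ for $i\ge1$. So there is a feasible flow $x$ with the stated properties that saturates all auxiliary arcs. By the choice of the offsets, its loads do not increase as we go from the outer arcs through the folds to the core.

Let $x'$ be a fair flow of the same size. The auxiliary arcs leaving $s$ have total capacity $v_0-M_0$, and so do those entering $t$. Hence $x'$ has load at least $M_0+u$ on each outer arc. If equality holds for both, all auxiliary arcs are saturated and each cascade carries $u$ units.

Go through the parametrized arcs outside the cores in nonincreasing order of $x$, breaking ties from the outside inwards. Suppose that $x'=x$ on all arcs before $e$. Then $x'(e)\le x(e)$ by (2). The reverse inequality follows from the preceding paragraph if $e$ is an outer arc. If $e$ belongs to fold $i$, the earlier loads force $u_{i-1}$ units through this fold, and it follows from (7). So $x'=x$ on all these arcs. The core then carries $u_n$ units, and it must do so fairly, since otherwise $x'$ could be improved. □

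**Theorem 4.2.** For $1\le j\le k$ there is an acyclic network with $O(k)$ arcs, integer capacities and $k$ parametrized arcs such that $\beta_j(N,F)\ge2^{j-3}(k-j+1)$.

*Proof.* Let $H_r$ consist of $r$ parallel paths, the $l$th of which is a parametrized arc followed by an arc of capacity $l$. Its largest fair load $\psi$, as a function of the size, is the inverse of $\lambda\mapsto\sum_{l=1}^r\min\{\lambda,l\}$ on $[0,r]$. So $\psi$ has $r$ pieces on $[0,r(r+1)/2]$, with slopes $\frac1r,\frac1{r-1},\dots,1$. For $j\le3$ the network $H_k$ proves the claim.

For $j\ge4$ put $n=j-3$ and $r=k-j+1$. Take a network of the first kind with core $H_r$ and centres $C_i=2^{n-i}r(r+1)/2$. It has $2+n+r=k$ parametrized arcs, and Lemma 4.1 gives $z_j(v_0+u)=\psi(u_n)$.

Each time $u_{i-1}$ traverses $[0,2C_i]$, the value $u_i$ traverses $[0,C_i]$ upwards and then downwards. So, as $u$ grows from $0$ to $2C_1$, the value $u_n$ traverses the domain of $\psi$ exactly $2^n$ times, with alternating slopes $\pm1$. Thus $z_j$ alone has at least $2^nr$ pieces. □

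This completes the proof of (1). The oscillation is also present for integer flows: whenever $u_n\in\{0,C_n\}$ the flow constructed above is integer, and at these sizes $z_j$ alternates between $0$ and $r$.

Next we show that the exponential factor in Corollary 3.7 is not merely due to the length of the output. We use the fact that Partition is NP-hard. Moreover, under the Exponential Time Hypothesis (ETH), instances with $n$ numbers cannot be solved in time $2^{o(n)}$ times a polynomial in the input length. This follows from the sparsification lemma [8], because the standard reduction from 3-SAT produces a number of items linear in the number of variables and clauses.

**Theorem 4.3.** Given $(N,F)$ with integer capacities and an interval of sizes, it is NP-hard to decide whether $z_{k-1}(v)=0$ for some $v$ in the interval. Under ETH this cannot be decided in time $2^{o(k)}$ times a polynomial in the input length. Both statements hold for acyclic networks with $O(k)$ arcs.

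*Proof.* Let positive integers $\alpha_1,\dots,\alpha_{n-1}$ with sum $B$ be an instance of Partition. Take a network of the second kind whose cascades have centres
$$C_i=2^{n-i}B\qquad\text{and}\qquad C_i'=C_i+\alpha_1+\dots+\alpha_{i-1},\qquad i=1,\dots,n.$$
Each core is a single arc of capacity $K$. Then $k=2n+2$. The interval of sizes is $[v_0,v_0+2C_1]$.

In the first cascade put $\theta_i=C_i-u_{i-1}$ and $\Delta_i=C_i-C_{i+1}=2^{n-i-1}B$. By Lemma 4.1 the innermost parametrized arc has load $|\theta_n|$, and
$$\theta_{i+1}=|\theta_i|-\Delta_i\qquad(i<n).$$
If $\theta_n=0$, unwinding this recursion gives $\theta_1=\sum_{i<n}\varepsilon_i\Delta_i$ for some signs $\varepsilon_i\in\{\pm1\}$. Conversely, suppose that $\theta_1$ has this form. Each $\Delta_i$ is at least the sum of the later ones, so $\theta_2=\varepsilon_1\sum_{1<i<n}\varepsilon_i\Delta_i$, and by induction $\theta_n=0$.

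The same equivalence holds in the second cascade with $\Delta_i'=\Delta_i-\alpha_i$. Indeed, these numbers are nonnegative and $\Delta'_i-\sum_{l>i}\Delta_l'\ge B-\alpha_i\ge0$.

Both cascades start from $\theta_1=C_1-u$. This ranges over $[-C_1,C_1]$, which contains all the signed sums above. All loads except the two innermost ones are positive. So $z_{k-1}$ vanishes somewhere in the interval if and only if there are sign vectors $\varepsilon,\varepsilon'$ with $\sum\varepsilon_i\Delta_i=\sum\varepsilon_i'\Delta_i'$, that is,
$$\sum_{i<n}(\varepsilon_i'-\varepsilon_i)\Delta_i=\sum_{i<n}\varepsilon_i'\alpha_i .$$
The left side is a multiple of $2B$ and is zero only for $\varepsilon=\varepsilon'$. The right side has absolute value at most $B$. Hence such signs exist exactly when the Partition instance has a solution. □

We illustrate Theorem 4.2 with $k=5$ and $j=4$. There is one fold, with $C_1=3$, $M_1=6$, $M_0=9$ and $v_0=24$. The profile is affine between consecutive rows of Table 1. The load $z_3$ falls and then rises, while $z_4$ rises and then falls. Nevertheless $\varphi_4=8z_1+4z_2+2z_3+z_4$ is convex, with slopes $10.5,\ 11,\ 13,\ 13.5$.

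| $v$ | $z(v)$ | $\varphi_4(v)$ |
|---|---|---|
| 24 | (9, 9, 6, 0, 0) | 120 |
| 26 | (11, 11, 4, 1, 1) | 141 |
| 27 | (12, 12, 3, 2, 1) | 152 |
| 28 | (13, 13, 4, 1, 1) | 165 |
| 30 | (15, 15, 6, 0, 0) | 192 |

**Tab. 1.** Fair profiles in the example.

## 5. CONCLUSION

For any set of $k$ parametrized arcs, the $j$ largest loads of a real-valued fair flow have the same breakpoints as a single convex function. In the worst case the number of pieces is $2^{\Theta(j)}(k-j+1)$, up to constant factors. Under ETH, the singly exponential dependence cannot be made subexponential even for a yes-or-no question about these loads.

We leave two questions open.

- What is the exact base in (1)? The upper bound combines a factor 2 per position, coming from the weights, with a factor $3^{1/3}$ caused by arcs of equal load. Our construction realizes only the first factor. Is $\beta(k,k)=2^{k+o(k)}$?
- For capacities $c_e\lambda$, as considered in [2], it is natural to compare the relative loads $x(e)/c_e$. The basic inequalities then no longer have 0–1 coefficients, and the proof of Lemma 3.3 does not apply. Does the whole profile still have $2^{O(k)}$ pieces, uniformly in the coefficients $c_e$?
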